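# Schedule Completion on Fixed Networks: Approximation Schemes and a Hard Tree

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Temporally Edge Disjoint Schedule Completion (TEDSC), time-stamped demands on the edges of a directed network must be covered by few temporally edge disjoint walks. Döring, Mohrin, and Skretas introduced the variants in which every walk has length or lifespan at most $h$ and gave a $(2-h^{-1})$-approximation. We show that both variants have a polynomial-time approximation scheme on every fixed network. For the length variant, a single polynomial-time algorithm uses at most $(1+\varepsilon)\mathrm{OPT}+O(n^5/\varepsilon^7)$ walks on any network with $n$ vertices, regardless of $h$ and the number of demands. For the lifespan variant, we obtain ratio $1+\varepsilon$ in time $f(n,\varepsilon)$ times a fixed polynomial. We also settle their question about fixed trees. The lifespan variant is polynomial on every fixed network in which each vertex has equal in- and out-degree, which includes all bidirected trees. However, it is NP-complete on one oriented tree with 17 vertices.

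## 1 Introduction

A railway operator writes new timetables far more often than it builds new tracks. It is therefore natural to ask how hard scheduling is when the network stays the same and the traffic grows.

We study this question for the schedule completion problem of Döring, Mohrin, and Skretas (2026), a paper we abbreviate as DMS. The input is a directed graph $G$ with $n$ vertices and $m$ edges, and a set $D$ of *demands*. A demand $(u,v,t)$ asks for some train to traverse the edge $(u,v)$ at time step $t$. A traversal takes one step, and an edge carries at most one train per step. Trains may start, wait, and finish anywhere, and they may make traversals that nobody demanded. In $\ell$-TEDSC, each train makes at most $h$ traversals. In $\tau$-TEDSC, the traversals of each train must fit into $h$ consecutive time steps. We want to decide whether $k$ trains suffice, or to approximate the minimum number $\mathrm{OPT}$.

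DMS show that both problems are NP-hard and give a $(2-h^{-1})$-approximation. On fixed networks, they prove that $\ell$-TEDSC is hard on the bidirected path with three vertices, and that $\tau$-TEDSC is polynomial on each bidirected star. They ask whether the latter result extends to trees. We answer this question and obtain approximation schemes for both problems on all fixed networks.

Sections 2 and 3 set up notation and a normal form for schedules. Section 4 contains the hardness result, Section 5 the exact algorithms, and Section 6 the approximation schemes. Section 7 lists open problems.

### 1.1 Our Contribution

We write $|\mathcal I|$ for the size of an instance, with all numbers in binary. All our algorithms are deterministic.

Our first result says that the length variant can be solved almost optimally whenever the fleet is large compared to the network.

**Result 1.** *On every network, an $\ell$-TEDSC schedule with at most $(1+\varepsilon)\mathrm{OPT}+O(n^5/\varepsilon^7)$ walks can be computed in time polynomial in $|\mathcal I|$ and $1/\varepsilon$. Consequently, the length variant has a PTAS on every fixed network.*

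The difficulty is to make the additive term independent of $h$. Rounding the natural linear program costs $O(m)$ spare trains for each possible value of a train's odometer. We replace the odometer by an approximate counter with few values, and we choose its increments so that the errors stay small in total, both for the trains and at the stations. To leave room for these errors, we first hand some of the cycles of each route to other trains.

For the lifespan variant, the exponent of the running time does not depend on the network or the accuracy.

**Result 2.** *The lifespan variant has a $(1+\varepsilon)$-approximation with running time $(n/\varepsilon)^{O(nm/\varepsilon^3)}|\mathcal I|^{O(1)}$.*

Next, we turn to the question about trees. Its answer depends on whether one-way tracks are allowed. Call a network *balanced* if every vertex has equal in- and out-degree. Every bidirected network is balanced.

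**Result 3.** *On balanced networks, $\tau$-TEDSC can be solved in time $(n+|D|)^{O(m)}|\mathcal I|^{O(1)}$.*

**Result 4.** *There is an oriented tree with 17 vertices on which $\tau$-TEDSC is NP-complete.*

On bidirected trees, the exponent in Result 3 is $O(n)$, as in the star algorithm of DMS. Result 4 shows that neither variant is always easier than the other, since $\ell$-TEDSC is polynomial on every fixed acyclic network (Observation 5.4).

Finally, Result 2 uses the following exact algorithm, which improves the $|\mathcal I|^{O(k)}$ bound of DMS for the lifespan variant.

**Result 5.** *On every network, $\tau$-TEDSC can be solved in time $(kn)^{O(k)}|\mathcal I|^{O(1)}$.*

| Task on a fixed network $G$ | $\ell$-TEDSC | $\tau$-TEDSC |
|---|---|---|
| exact, $G$ balanced | NP-hard for some $G$ (DMS) | polynomial for all $G$ |
| exact, $G$ acyclic | polynomial for all $G$ | NP-hard for some $G$ |
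| exact, parameter $k$ | W[1]-hard for some $G$ (DMS) | FPT for all $G$ |
| scheme for all $G$ | PTAS | EPTAS |
| scheme excluded for some $G$ | EPTAS, unless FPT = W[1] | FPTAS, unless P = NP |

*Table 1: The two variants on fixed networks.*

### 1.2 Related work

The closest work is DMS. To our knowledge, their ratio has not been improved before, even on fixed networks. Deligkas et al. (2025) partition all temporal edges of a temporal graph into walks, with no bound on length or lifespan. Our dispatching rule in Section 6.1 is a labeled version of their greedy algorithm for strict walks in directed graphs.

In operations research, the two constraints correspond to *working time* and *spread time*. Fischetti, Martello, and Toth (1992) analyze approximation algorithms for them when the jobs are fixed intervals. Fischetti et al. (2001) give exact methods for crew and vehicle scheduling under both constraints. Since $\ell$-TEDSC on a fixed network encodes bin packing, Result 1 is an analogue of the asymptotic schemes of Fernandez de la Vega and Lueker (1981) and Karmarkar and Karp (1982). Here, however, the bins move, and a bin can take an item only if it is in the right place at the right time.

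Several of our ingredients are known. Lemma 6.1 is a form of the chairman assignment theorem (Tijdeman 1980), proved by flows as in Knuth (1995). Counting by random increments goes back to Morris (1978). Our rule for choosing increments resembles the greedy rule for the carpool problem (Ajtai et al. 1998). Section 6.3 uses the linear grouping of Fernandez de la Vega and Lueker and the shifting technique of Hochbaum and Maass (1985). Our reduction starts from a theorem of Fiala (2003), whose coloring problem is close to the timetable problem of Even, Itai, and Shamir (1976).

## 2 Preliminaries

All intervals are intervals of integers, and $[a]=[1,a]$. Networks have no loops or parallel edges, so $m\le n^2$. We write $\deg(v)$ for the sum of the in- and out-degree of $v$.

A *move* is a triple $(u,v,t)$, also written $(e,t)$, where $e=(u,v)$ is an edge and $t$ is a positive integer. A *walk* is a sequence of moves with strictly increasing times in which each move starts where the previous one ends. The *length* $\ell(p)$ of a walk $p$ is its number of moves. If its first and last moves have times $t$ and $t'$, then $p$ has *start time* $t$ and *lifespan* $\tau(p)=t'-t+1$, and it is *active* at every step of $[t,t']$. We discard empty walks whenever they arise.

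A PTAS computes a $(1+\varepsilon)$-approximation in polynomial time for each fixed $\varepsilon$. It is an EPTAS if its running time is $f(\varepsilon)|\mathcal I|^{O(1)}$, and an FPTAS if $f$ is polynomial in $1/\varepsilon$. We assume that $1/\varepsilon$ is a positive integer.

We use two standard facts about network flows (Ahuja, Magnanti, and Orlin 1993). A flow in an acyclic network decomposes into at most one path per arc. Every fractional flow can be turned into an integral flow by rounding the value of each arc up or down. Both operations take polynomial time.

## 3 The Schedule Completion Problem

Let $D$ be a nonempty set of moves and let $\Lambda$ be the largest time in $D$. A *schedule* is a set of walks with times in $[\Lambda]$ such that no two walks share a move and every demand lies on a walk. For $\chi\in\{\ell,\tau\}$, a schedule is *feasible* if $\chi(p)\le h$ for all of its walks $p$.

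> **$\chi$-TEDSC**
>
> *Input:* A network $G$, demands $D$, and positive integers $k$ and $h$.
>
> *Problem:* Is there a feasible schedule with at most $k$ walks?

Min-$\chi$-TEDSC asks for a feasible schedule of minimum size $\mathrm{OPT}$. Using one walk per demand shows that $\mathrm{OPT}\le|D|$.

### 3.1 Basic observations

Although $\Lambda$ may be exponential, few time steps matter. Let $T$ be the set of all $t\in[\Lambda]$ such that some demand has a time in $[t-n|D|,t]$. Then $|T|\le|D|(n|D|+1)$. The following lemma is the gap compression of DMS.

**Lemma 3.1.** *In both variants, there is an optimal schedule in which every walk begins and ends with a demand and all moves have times in $T$.*

*Proof.* Take an optimal schedule and *trim* each walk, that is, delete the moves before its first demand and after its last demand. Let $t_1<t_2$ be consecutive demand times with $t_2-t_1>n|D|$. Replace the part of each walk strictly between $t_1$ and $t_2$ by a shortest path with the same ends. Run these paths one after another, starting at time $t_1+1$. They need at most $(n-1)|D|$ steps in total. No length or lifespan increases. ∎

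In particular, both problems are in NP, and in $\ell$-TEDSC we may assume $h\le|T|$.

For the lifespan variant, we call $[rh,(r+1)h-1]$ *period* $r$, and we call $t\bmod h$ the *offset* of $t$. A period is *busy* if it contains the time of a demand. A walk of lifespan at most $h$ lies in one period or in two consecutive ones. If the walk is trimmed, then every period in which it moves is busy.

## 4 Hardness on a Fixed Tree

Let $G^*$ be the oriented tree with a center $c$, five *entry legs* $a_i\to b_i\to c$ for $i\in[5]$, and three *exit legs* $c\to d_j\to z_j$ for $j\in[3]$. It has 17 vertices. We regard the exit leg of a walk as its color. A train can wait at $d_j$ for almost $h$ steps, so it carries its color from one part of the timetable to a distant one.

A *palette graph* is a bipartite multigraph in which each node $u$ has a set $P(u)\subseteq[3]$ whose size equals the degree of $u$. An edge coloring is *valid* if the edges at each node $u$ receive exactly the colors in $P(u)$.

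**Proposition 4.1** (Fiala 2003). *It is NP-complete to decide whether a partial edge coloring of a cubic bipartite graph with three colors extends to a proper 3-edge-coloring.*

We may assume that the partial coloring is proper. Delete the precolored edges, and let $P(u)$ consist of the colors not yet used at $u$. This shows that it is NP-hard to decide whether a palette graph has a valid coloring.

### 4.1 Encoding a Palette Graph

We first encode palette graphs that come with a suitable arrangement in time.

**Definition 4.2** (Plan). A *plan* consists of an integer $h$ and a palette graph whose nodes are called *shifts* on one side and *meetings* on the other. Every node $u$ has a positive integer time $t(u)$, and every edge has a leg in $[5]$. We write an edge as $\sigma\kappa$, where $\sigma$ is its shift and $\kappa$ its meeting, and require the following.

1. No two shifts have the same time, and no two meetings have the same time.
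2. Every edge $\sigma\kappa$ satisfies $t(\sigma)<t(\kappa)\le t(\sigma)+h-3$.
3. On each of the legs $1,2,3$, the intervals $[t(\sigma),t(\kappa)]$ of the edges are pairwise disjoint.
4. On each of the legs $4,5$, the intervals $[t(\kappa),t(\sigma)+h]$ of the edges are pairwise disjoint.

Given a plan with $k$ edges, we create the following demands on $G^*$:

- $(a_i,b_i,t(\sigma))$ and $(b_i,c,t(\kappa))$ for each edge $\sigma\kappa$ with leg $i$;
- $(c,d_j,t(\kappa)+1)$ for each meeting $\kappa$ and each $j\in P(\kappa)$;
- $(d_j,z_j,t(\sigma)+h-1)$ for each shift $\sigma$ and each $j\in P(\sigma)$.

By Conditions 1, 3, and 4, these are $4k$ distinct demands.

**Lemma 4.3.** *These demands have a schedule with at most $k$ walks of lifespan at most $h$ if and only if the plan has a valid coloring.*

*Proof.* ($\Leftarrow$) For an edge $\sigma\kappa$ with leg $i$ and color $j$, let a walk follow $a_i\,b_i\,c\,d_j\,z_j$ with moves at the times
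$$t(\sigma),\quad t(\kappa),\quad t(\kappa)+1,\quad t(\sigma)+h-1.$$
These times increase by Condition 2, and the lifespan is $h$. Since the coloring is valid, the walks cover every demand exactly once.

($\Rightarrow$) A walk in $G^*$ has at most four moves. Thus there are exactly $k$ walks, and each consists of four demands. Every shift $\sigma$ contributes equally many first moves at time $t(\sigma)$ and last moves at time $t(\sigma)+h-1$. The lifespans therefore sum to $kh$, so each of them equals $h$.

Fix an entry leg and order its edges by their intervals. Let $s_1<s_2<\cdots$ be their shift times and $t_1<t_2<\cdots$ their meeting times. The walks on this leg define a permutation $\rho$ such that the walk starting at time $s_r$ makes its second move at time $t_{\rho(r)}$. On legs $1,2,3$, we have $t_{r-1}<s_r$, which forces $\rho(r)\ge r$ for all $r$. On legs $4,5$, we have $t_{r+1}>s_r+h$, which forces $\rho(r)\le r$ for all $r$. In both cases $\rho$ is the identity. Hence each walk covers the two demands of one edge of the plan. Color this edge by the exit leg of the walk.

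The walks of a shift $\sigma$ make their last moves at time $t(\sigma)+h-1$. By Condition 1, their colors are exactly $P(\sigma)$.

Now consider the meetings in chronological order. When we reach a meeting $\kappa$, the walks of earlier meetings have already left $c$ by induction. The walks of later meetings cannot leave $c$ by time $t(\kappa)+1$. Thus the $|P(\kappa)|$ demands leaving $c$ at this time are covered by the $|P(\kappa)|$ walks of $\kappa$. Their colors are exactly $P(\kappa)$. ∎

### 4.2 Arranging the Graph in Time

**Theorem 4.4.** *$\tau$-TEDSC on $G^*$ is NP-complete, even if all numbers are encoded in unary.*

*Proof.* Let $H$ be a palette graph with sides $X$ and $Y$, with $M\ge1$ edges and no isolated nodes. By Lemma 4.3, it suffices to construct a plan that has a valid coloring if and only if $H$ does.

Number the edges $e_1,\dots,e_M$ so that the edges at each node of $X$ are consecutive. Choose a permutation $\beta$ of $[M]$ such that the edges at each node of $Y$ have consecutive values $\beta(i)$.

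*The graph.* Let $\kappa_{i,0}$ denote the end of $e_i$ in $X$, which becomes a meeting. Let $\sigma_{i,M+1}$ denote its end in $Y$, which becomes a shift. These nodes keep their palettes. Add new shifts $\sigma_{i,0},\dots,\sigma_{i,M}$ and new meetings $\kappa_{i,1},\dots,\kappa_{i,M+1}$, all with palette $[3]$. Replace $e_i$ by

- one *single edge* $\sigma_{i,r}\kappa_{i,r}$ for each $r\in[0,M+1]$, which we say belongs to *round* $r$, and
- two parallel edges $\sigma_{i,r}\kappa_{i,r+1}$ for each $r\in[0,M]$.

In a valid coloring, a parallel pair uses two colors, and both adjacent single edges use the third. So all single edges that replace $e_i$ have the same color. Conversely, any common color extends to the parallel pairs. The new graph thus has a valid coloring if and only if $H$ does.

*The times.* We pass from the order at $X$ to the order at $Y$ by moving one edge per round. Set
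$$\mathrm{pos}(i,r)=\begin{cases}M+i&\text{if }r\le i,\\ \beta(i)&\text{if }r>i.\end{cases}$$
For each $r$, this is an injective function of $i$ with values in $[2M]$. Let $L=8M$ and $h=L+4$, and define
$$t(\kappa_{i,r})=rL+4\,\mathrm{pos}(i,r),\qquad t(\sigma_{i,r})=rL+4\,\mathrm{pos}(i,r+1)-1.$$
For a node of $H$, these formulas give one value per incident edge. A node of $X$ takes the largest of its values, and a node of $Y$ takes the smallest. All times with index $r$ lie in $[rL+1,(r+1)L]$, so Condition 1 holds. All meeting times are multiples of 4.

*The parallel edges.* Give the two edges of each pair the legs 4 and 5. We have $t(\kappa_{i,r+1})=t(\sigma_{i,r})+h-3$, so these edges satisfy Condition 2. Their intervals are $[t(\kappa),t(\kappa)+3]$, with a different meeting $\kappa$ for each pair. This gives Condition 4.

*The single edges.* Each single edge satisfies $0<t(\kappa)-t(\sigma)\le L$, which gives Condition 2. Intervals from different rounds are disjoint, so we can check Condition 3 one round at a time.

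In round $r\in[M]$, every edge with $i\ne r$ has an interval $[t(\kappa)-1,t(\kappa)]$. These intervals are disjoint, and their edges receive leg 1. The edge with $i=r$ receives leg 2.

In round 0, suppose that a node of $X$ is incident in $H$ to $e_i,\dots,e_{i'}$. The intervals of its edges lie in $[4(M+i)-1,4(M+i')]$, and these ranges are disjoint for different nodes. We give the at most three edges at each node different legs from $[3]$. Round $M+1$ is handled in the same way, using the consecutive values of $\beta$ at each node of $Y$.

The plan has $O(M^2)$ edges and all its times are $O(M^2)$. Membership in NP follows from Lemma 3.1. ∎

## 5 Exact Algorithms

The reduction above stores an unbounded number of waiting trains. We first show that this is never useful in a balanced network. We then give an algorithm for small fleets on arbitrary networks, which we need in Section 6.3.

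### 5.1 Polynomial Time Algorithm for Fixed Balanced Networks

**Lemma 5.1.** *If $G$ is balanced, then in every optimal $\tau$-TEDSC schedule at most $2m$ walks are active at any time.*

*Proof.* Matching incoming to outgoing edges at each vertex gives a permutation $\rho$ of $E(G)$ such that $\rho(e)$ starts where $e$ ends. Consider an interval of at most $h$ time steps. For each edge $e$, let a walk traverse $e,\rho(e),\rho^2(e),\dots$ in the successive steps of the interval. These $m$ walks use every possible move in the interval exactly once.

Fix a time $t$ and let $I=[t-h+1,t+h-1]\cap[\Lambda]$. Delete all moves with times in $I$ from an optimal schedule. Every walk that is active at $t$ disappears. Every other walk lies entirely before or entirely after $t$, so it loses only a suffix or a prefix. Since $|I|<2h$, we can now cover all moves with times in $I$ by at most $2m$ new walks. The result is a feasible schedule. By optimality, at most $2m$ walks were active at $t$. ∎

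**Theorem 5.2.** *On balanced networks, Min-$\tau$-TEDSC can be solved in time $(n+|D|)^{O(m)}|\mathcal I|^{O(1)}$.*

*Proof.* We use dynamic programming over the steps of $T$. A state is a multiset of at most $2m$ pairs, each giving the current vertex and the start time of an unfinished walk. There are at most $(n|T|+1)^{2m}$ states per step.

A transition at step $t$ first adds new walks with start time $t$ at arbitrary vertices, keeping the total at most $2m$. Each walk then waits or moves, where a walk with start time $s$ may move only if $t<s+h$. The moves must be distinct and include all demands at time $t$. Finally, any walks may be declared finished. The cost of the transition is the number of added walks. Each state has $n^{O(m)}$ transitions.

A sequence of transitions through all of $T$, starting from the empty state, describes a feasible schedule whose size is at most the total cost. By Lemmas 3.1 and 5.1, some sequence has cost $\mathrm{OPT}$. A shortest path computation finds such a sequence. ∎

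### 5.2 FPT Algorithm by Folding Time

Storing start times is what makes the previous algorithm expensive. We can avoid it by processing all periods simultaneously. The window of $h$ steps available to a walk then ends just before the offset at which it begins.

**Theorem 5.3.** *On every network, one can find a feasible $\tau$-TEDSC schedule with at most $k$ walks, or decide that none exists, in time $(kn)^{O(k)}|\mathcal I|^{O(1)}$.*

*Proof.* If more than $2k$ periods are busy, reject. Consider a trimmed walk with start time $rh+c$, where $0\le c<h$. Its *head* consists of its moves in the busy period $r$, which have offsets at least $c$. Its *tail* consists of its moves in period $r+1$, which have offsets less than $c$.

For each $i\in[k]$, guess the period $r_i$ of the head of walk $i$ and the vertex $x_i$ where this head ends. There are at most $(2kn)^k$ guesses.

We process the offsets of the steps in $T$ in increasing order, so each tail is constructed before its head. A state records a vertex and a phase, *tail* or *head*, for each walk. Initially, walk $i$ is at $x_i$ in the tail phase. A transition at offset $c$ has two parts.

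1. Any walks in the tail phase may switch to the head phase, each jumping to an arbitrary vertex.
2. Each walk waits or moves along an edge. A move of walk $i$ has time $(r_i+1)h+c$ in the tail phase and time $r_ih+c$ in the head phase.

The transition is allowed if its moves are distinct, have times in $T$, and include all demands with offset $c$. We accept if every walk $i$ finishes at $x_i$ in the head phase.

If $\mathrm{OPT}\le k$, then the schedule of Lemma 3.1, padded with empty walks, gives an accepting run. Conversely, suppose that walk $i$ switches at offset $c_i$ in an accepting run. Its head ends at $x_i$ and its tail starts there. Together they form a walk with times in $[r_ih+c_i,(r_i+1)h+c_i-1]$. These walks are disjoint and cover $D$.

There are $(2n)^k$ states per offset, $n^{O(k)}$ transitions per state, and at most $|T|$ offsets. ∎

### 5.3 The Length Variant on Acyclic Networks

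**Observation 5.4.** *$\ell$-TEDSC is polynomial on every fixed acyclic network.*

*Proof.* Every walk has fewer than $n$ moves. Use dynamic programming over $T$, storing the number of walks for each pair of a current vertex and a current length. There are at most $(|D|+1)^{n^2}$ states. Initially, at most $\min(k,|D|)$ walks of length zero are placed arbitrarily. A transition assigns to each edge either nothing or the current length of the walk that traverses it, which gives at most $(n+1)^m$ choices. It is allowed if these walks are available, have length below $h$, and cover the current demands. ∎

## 6 Approximating Constrained TEDSC

Both schemes round a linear program. Section 6.1 shows that rounding is cheap if the trains need to be distinguished by only a few labels. Sections 6.2 and 6.3 reduce the two constraints to few labels.

### 6.1 Rounding Fractional Schedules

A *fractional schedule* is a list of walks $p$ with times in $T$ and rational weights $y_p\ge0$. The *load* of a move is the total weight of the walks that contain it. We require load at most 1 on every move and load exactly 1 on every demand. The *size* is $\sum_py_p$. We write $y(v)$ for the weight of the walks that start at $v$.

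Let $\mathrm{LP}$ be the minimum size of a fractional schedule whose walks satisfy $\chi(p)\le h$. By Lemma 3.1, $\mathrm{LP}\le\mathrm{OPT}$. An optimal fractional schedule with polynomially many walks can be found in polynomial time. Indeed, the allowed walks correspond to paths in an acyclic graph of polynomial size. Its nodes record a vertex, a step of $T$, and either the current length or the start time. We solve the flow linear program with the load constraints added and decompose its solution into paths.

For a nonnegative function $x$ on moves, let $\|x\|$ be its total value. Let $\mathrm{out}_x(v,t)$ be its total value on moves leaving $v$ at times at most $t$. Let $\mathrm{in}_x(v,t)$ be its total value on moves entering $v$ at times less than $t$. We identify a set of moves with its indicator function.

**Lemma 6.1.** *Let $x_j$, for $j$ in a finite set of labels, be nonnegative rational functions whose sum is the load of a fractional schedule. In polynomial time, we can find disjoint sets $F_j\subseteq\operatorname{supp}(x_j)$ whose union contains $D$ such that, for all labels $j$, edges $e$, and times $t$,*
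$$\Bigl|\sum_{t'\le t}\bigl(F_j(e,t')-x_j(e,t')\bigr)\Bigr|<1.$$

*Proof.* We treat each edge $e$ separately and build a flow. For each $t\in T$, a source sends $\sum_jx_j(e,t)$ to a node $t$, which sends $x_j(e,t)$ to a node $(j,t)$. The node $(j,t)$ sends $\sum_{t'\le t}x_j(e,t')$ to the next node with label $j$, or to a sink if there is none.

Round this flow to an integral one, and put $(e,t)$ into $F_j$ if the arc from $t$ to $(j,t)$ carries one unit. The source arcs guarantee that the sets are disjoint and cover the demands. The arcs leaving the nodes $(j,t)$ give the stated bound. ∎

Thus, replacing $x_j$ by $F_j$ changes $\mathrm{out}(v,t)$ by at most the out-degree of $v$, and $\mathrm{in}(v,t)$ by at most its in-degree. Moreover, $|F_j|\le\|x_j\|+m$.

We turn the sets $F_j$ into a schedule by *dispatching* labeled trains. Process the moves in chronological order. Give a move $(u,v,t)\in F_j$ to a train with label $j$ that stands at $u$ and has not yet moved at time $t$. If there is none, create one. After the move, the train may receive a new label, by a rule that depends on the application.

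Let $\mathrm{arr}_j(v,t)$ count the moves entering $v$ before time $t$ after which the train has label $j$.

**Observation 6.2.** *If any trains are created at $v$ with label $j$, then their number is at most $\mathrm{out}_{F_j}(v,t)-\mathrm{arr}_j(v,t)$ for some $t$.*

*Proof.* Let $t$ be the time of the last such creation. No suitable train is available at that moment. So each such creation, and each arrival counted by $\mathrm{arr}_j(v,t)$, is followed by its own departure in $F_j$ at a time at most $t$. ∎

### 6.2 Length Constraints

We begin with the bound obtained from an exact odometer. It suffices when $h$ is small.

**Lemma 6.3.** *A fractional schedule of size $K$ with lengths at most $h$ can be turned in polynomial time into a schedule with at most $K+2mh$ walks of length at most $h$.*

*Proof.* For $j\in[0,h-1]$, let $x_j(e,t)$ be the weight of the walks whose $(j+1)$-st move is $(e,t)$. Then $\mathrm{out}_{x_0}(v,t)\le y(v)$, and $\mathrm{out}_{x_j}(v,t)\le\mathrm{in}_{x_{j-1}}(v,t)$ for $j\ge1$.

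Apply Lemma 6.1 and dispatch, increasing the label after every move. No train makes more than $h$ moves. By Observation 6.2, at most $y(v)+\deg(v)$ trains are created at $v$ with label 0, and at most $\deg(v)$ with each other label. Summing over all vertices and labels proves the claim. ∎

For large $h$, we first create slack. Cutting off the end of every walk could double the size. Instead, we remove closed subwalks and chain them into new walks.

**Lemma 6.4** (Shortening). *Let $q\ge2$ be an integer and $h\ge2nq$. A fractional schedule of size $K$ with lengths at most $h$ can be turned in polynomial time into one of size at most $\bigl(1+\frac{n+1}{q}\bigr)K$ with lengths at most $\bigl(1-\frac1{2q}\bigr)h$.*

*Proof.* Partition $[h]$ into $q$ intervals, each of size at least $\lfloor h/q\rfloor$. This divides each walk $p$ into $q$ possibly empty segments, according to the positions of its moves.

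In each segment, mark the closed subwalk from the first vertex to the last visit of that vertex. Leave the next move unmarked, and repeat from its endpoint. The unmarked moves of the segment form a path, so there are at most $n-1$ of them.

Let $p_i$ be obtained from $p$ by deleting the marked moves of segment $i$ and waiting instead. Then
$$\ell(p_i)\le h-\lfloor h/q\rfloor+n-1\le h-\frac hq+n\le\Bigl(1-\frac1{2q}\Bigr)h.$$

For each vertex $v$, concatenate all marked closed subwalks of $p$ based at $v$, from all segments, in chronological order. This gives at most $n$ walks of total length at most $h$. At most one of them is longer than $h/2$, and we cut that one in half. We obtain at most $n+1$ additional walks, each of length at most $\lceil h/2\rceil\le(1-\frac1{2q})h$.

Replace $p$ by $p_1,\dots,p_q$ and the additional walks, each with weight $y_p/q$. An unmarked move of $p$ lies on all the $p_i$. A marked move lies on $q-1$ of them and on one additional walk. So all loads are unchanged, and the size grows by a factor of at most $(q+n+1)/q$. ∎

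The next lemma is the main step. It uses the slack to replace the $h$ labels of Lemma 6.3 by a number of labels that does not depend on $h$.

**Lemma 6.5** (Approximate counting). *Let $0<\delta\le1/4$ be rational, $g=\lceil1/(\varepsilon\delta^2)\rceil$, and $h\ge2g$. A fractional schedule of size $K$ with lengths at most $(1-2\delta)h$ can be turned in polynomial time into a schedule with lengths at most $h$ and size at most*
$$(1+9\varepsilon)K+3ng^2/\varepsilon+3mg.$$

*Proof.* The labels are the residues modulo $g$. A *tick* increases a label by one, and a tick from $g-1$ to $0$ is a *wrap*. Set
$$\pi=\frac{g}{(1-\delta)h}\le1.$$

*Labeling the fractional schedule.* Let each walk start with label 0 and tick after each move with probability $\pi$, independently. Let $x_j(e,t)$ be the expected weight of the walks that begin the move $(e,t)$ with label $j$. These functions sum to the load. They are weighted sums of binomial probabilities with at most $|T|$ trials, so we can compute them exactly in polynomial time.

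A departure from $v$ with label $j$ is either the first move of a walk, in which case $j=0$, or it directly follows an arrival at $v$ that produced label $j$. Taking expectations gives
$$\mathrm{out}_{x_j}(v,t)\le\mathbf 1_{j=0}\,y(v)+(1-\pi)\,\mathrm{in}_{x_j}(v,t)+\pi\,\mathrm{in}_{x_{j-1}}(v,t).\tag{1}$$

Let $Z$ be the number of ticks of one walk. Its mean $\mu$ and its variance are at most $\pi(1-2\delta)h\le(1-\delta)g$. If the walk wraps $i\ge1$ times, then $Z-\mu\ge ig-(1-\delta)g\ge i\delta g$. Its number of wraps is therefore at most $(Z-\mu)^2/(\delta g)^2$, whose expectation is at most $1/(\delta^2g)\le\varepsilon$. Summing over the weighted walks yields
$$\pi\|x_{g-1}\|\le\varepsilon K.\tag{2}$$

Apply Lemma 6.1 to obtain sets $F_j$. They contain $N\le(1-\delta)hK+mg$ moves in total, so $\pi N\le g(K+m)$.

*Choosing the ticks.* We now dispatch trains and choose their ticks deterministically. We keep an account $a_w$ for each train $w$ and an account $a_{v,j}$ for each vertex and label. All accounts start at zero. Let $\Phi$ be the sum of their squares.

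When train $w$ makes a move of $F_j$ into $v$, we choose $\xi\in\{0,1\}$, where $\xi=1$ means that the train ticks. We add $\xi-\pi$ to both $a_w$ and $a_{v,j}$. We take the value of $\xi$ that gives the smaller $\Phi$. Afterwards, if $|a_{v,j}|$ exceeds $b=g/\varepsilon$, we reset this account to zero.

A random choice with $\Pr[\xi=1]=\pi$ would increase $\Phi$ by $2\pi(1-\pi)$ in expectation. Our choice therefore increases it by at most $2\pi$. Over the whole process, the increases sum to at most $2\pi N\le2g(K+m)$. In particular, at the end,
$$\sum_wa_w^2\le2g(K+m).\tag{3}$$

Resetting an account with value $a$ decreases $\Phi$ by $a^2\ge b|a|$. Since $\Phi\ge0$, the absolute values cleared by all resets sum to at most $2g(K+m)/b=2\varepsilon(K+m)$. Let $B_{v,j}$ be $b$ plus the sum of the absolute values cleared from $a_{v,j}$. Then
$$B:=\sum_{v,j}B_{v,j}\le ng^2/\varepsilon+2\varepsilon(K+m).\tag{4}$$
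At any point, among the processed moves of $F_j$ into $v$, the number of ticks differs from $\pi$ times the number of moves by at most $B_{v,j}$.

*Counting trains.* By the last remark,
$$\mathrm{arr}_j(v,t)\ge(1-\pi)\,\mathrm{in}_{F_j}(v,t)+\pi\,\mathrm{in}_{F_{j-1}}(v,t)-B_{v,j}-B_{v,j-1}.$$
Combine this with (1), Lemma 6.1, and Observation 6.2. The number of trains created at $v$ with label $j$ is at most
$$\mathbf 1_{j=0}\,y(v)+\deg(v)+B_{v,j}+B_{v,j-1}.$$
Hence there are at most $K+2mg+2B$ trains.

*Cutting the routes.* Suppose that train $w$ makes $N_w$ moves and wraps $R_w$ times. The wraps are exactly the ticks on moves of $F_{g-1}$. Using (2), we get
$$\sum_wR_w\le\pi|F_{g-1}|+B\le\varepsilon K+m+B.\tag{5}$$

Cut the route of $w$ into at most $1+\lfloor N_w/h\rfloor$ walks of length at most $h$. Suppose that $i=\lfloor N_w/h\rfloor-R_w$ is positive. Whatever its initial label, the train ticked fewer than $(R_w+1)g$ times. Its account $a_w$ equals its number of ticks minus $\pi N_w$. Since $\pi h\ge(1+\delta)g$,
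$$-a_w>(R_w+i)(1+\delta)g-(R_w+1)g\ge i\delta g.$$
So in every case, train $w$ contributes at most $1+R_w+a_w^2/(\delta g)^2$ walks. By (3), the last terms sum to at most $2\varepsilon(K+m)$. Together with (5), the total number of walks is at most
$$(K+2mg+2B)+(\varepsilon K+m+B)+2\varepsilon(K+m).$$
By (4), this is at most $(1+9\varepsilon)K+3ng^2/\varepsilon+2mg+9m$. As $g\ge16$, the claim follows. ∎

**Theorem 6.6.** *Given an instance of Min-$\ell$-TEDSC on any network, a feasible schedule of size at most $(1+\varepsilon)\mathrm{LP}+O(n^5/\varepsilon^7)$ can be computed in time polynomial in $|\mathcal I|$ and $1/\varepsilon$.*

*Proof.* Compute an optimal fractional schedule. Set $q=(n+1)/\varepsilon$, $\delta=1/(4q)$, and $g=1/(\varepsilon\delta^2)=16(n+1)^2/\varepsilon^3$.

If $h<2g$, Lemma 6.3 gives at most $\mathrm{LP}+4mg$ walks. Otherwise $h\ge2g\ge2nq$. Lemma 6.4 then gives a fractional schedule of size at most $(1+\varepsilon)\mathrm{LP}$ with lengths at most $(1-2\delta)h$, to which we apply Lemma 6.5.

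Since $m\le n^2$, in both cases the size is at most $(1+19\varepsilon)\mathrm{LP}+O(n^5/\varepsilon^7)$. Replace $\varepsilon$ by $\varepsilon/19$. ∎

**Corollary 6.7.** *Min-$\ell$-TEDSC has a PTAS on every fixed network.*

*Proof.* Choose $k_0=O(n^5/\varepsilon^8)$ so that the additive term in Theorem 6.6 is at most $\varepsilon k_0$. The state graph algorithm of DMS (Section 6.2) finds a feasible schedule with at most $k$ walks, if there is one, in time $|\mathcal I|^{O(k)}$. Run it for $k=1,\dots,k_0$. Either we obtain an optimal schedule, or $\mathrm{OPT}>k_0$ and Theorem 6.6 gives at most $(1+2\varepsilon)\mathrm{OPT}$ walks. ∎

### 6.3 Lifespan Constraints

Here a label is a *window* of $h$ consecutive time steps. To reduce the number of windows, we exchange parts of walks that meet at the same vertex at the end of a period.

**Lemma 6.8.** *If an instance of Min-$\tau$-TEDSC has $W$ busy periods, then a feasible schedule of size at most $(1+\varepsilon)\mathrm{LP}+6nmW/\varepsilon$ can be computed in time polynomial in $|\mathcal I|$ and $1/\varepsilon$.*

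*Proof.* Compute an optimal fractional schedule and trim its walks. Let $K\le\mathrm{LP}$ be its size, and set $b=2m/\varepsilon$. Label each walk that lies in a single period by that period. Every other walk has a head in a busy period and a tail in the next one.

Fix a busy period $r$ and a vertex $v$. Consider the unlabeled walks whose head lies in period $r$ and ends at $v$. Sort them by start time. In this order, divide them into groups $Q_1,Q_2,\dots$ of weight $b$, except that the last group may be lighter. Where necessary, we split a walk into copies of smaller weight. Let $s_j$ be the latest start time in $Q_j$, and let $I_j=[s_j,s_j+h-1]$.

The tails of $Q_j$ lie in $I_j$, because they begin after $s_j$ and their walks start no later than $s_j$. The heads of $Q_{j+1}$ also lie in $I_j$, because they start no earlier than $s_j$ and end in the period that contains $s_j$.

Attach the heads of $Q_{j+1}$ to the tails of $Q_j$ at $v$, again splitting into copies where necessary. This is possible because $Q_{j+1}$ is no heavier than $Q_j$. Tails that receive no head become walks on their own. The resulting walks have the same total weight as $Q_j$, and we label them by $I_j$. Only the heads of $Q_1$ are left over. They become walks on their own, labeled by period $r$.

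Do this for all of the at most $nW$ pairs $(r,v)$. The loads are unchanged, and the size is now at most $K+nWb$. There are at most $K/b+nW+W$ labels.

For each label $I$, let $x_I$ be the load of the walks with that label. Apply Lemma 6.1 and dispatch without ever changing a label. A train with label $I$ moves only during $I$, so its lifespan is at most $h$.

The difference $\mathrm{out}_{x_I}(v,t)-\mathrm{in}_{x_I}(v,t)$ is at most the weight of the walks with label $I$ that start at $v$. By Observation 6.2, the number of trains with label $I$ exceeds the weight of that label by at most $\sum_v\deg(v)=2m$. The total is thus at most
$$K+nWb+2m\bigl(K/b+(n+1)W\bigr)\le(1+\varepsilon)K+6nmW/\varepsilon.\qquad∎$$

**Theorem 6.9.** *Min-$\tau$-TEDSC has a $(1+\varepsilon)$-approximation with running time $(n/\varepsilon)^{O(nm/\varepsilon^3)}|\mathcal I|^{O(1)}$.*

*Proof.* Let $q=1/\varepsilon$. For each $a\in[0,q-1]$, cut time before every period $r$ with $r\equiv a\pmod q$. This divides the demands into blocks of at most $q$ periods, of which at most $|D|$ are nonempty. We solve each nonempty block as a separate instance and trim its walks. The walks then stay inside their blocks, so their union is a feasible schedule. We return the smallest schedule over all $a$.

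Each walk of an optimal schedule is cut for at most one value of $a$, and then only once. Hence, for some $a$, the optima of the blocks sum to at most $(1+\varepsilon)\mathrm{OPT}$.

To solve a block, run Theorem 5.3 for $k=1,\dots,k_0$, where $k_0=6nm/\varepsilon^3$. If this succeeds, we have an optimal schedule for the block. Otherwise its optimum exceeds $k_0$, and we apply Lemma 6.8. The additive term is at most $6nmq/\varepsilon=\varepsilon k_0$, so we obtain a $(1+2\varepsilon)$-approximation for the block.

The overall ratio is at most $(1+\varepsilon)(1+2\varepsilon)\le1+5\varepsilon$, and the running time is $(k_0n)^{O(k_0)}|\mathcal I|^{O(1)}$. Replace $\varepsilon$ by $\varepsilon/5$. ∎

Under standard assumptions, neither type of scheme can be strengthened on all fixed networks.

**Corollary 6.10.** *Unless FPT = W[1], Min-$\ell$-TEDSC has no EPTAS on the bidirected path with three vertices. Unless P = NP, Min-$\tau$-TEDSC has no FPTAS on $G^*$.*

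*Proof.* A $(1+\frac1{2k})$-approximation decides whether $\mathrm{OPT}\le k$. The first claim follows because $\ell$-TEDSC on this path is W[1]-hard with parameter $k$ (DMS, Result 7). The second follows from Theorem 4.4, since we may assume $k\le|D|$. ∎

## 7 Conclusion

On every fixed network, both constrained variants of schedule completion can be approximated arbitrarily well in polynomial time. The exact complexity of the lifespan variant depends on the directions of the tracks: every fixed balanced network is tractable, while one small oriented tree is hard.

Several questions remain. We do not have a classification of all fixed networks. In particular, we do not know whether $\tau$-TEDSC is NP-hard on some fixed strongly connected network. It is also open whether it is fixed-parameter tractable in $n$ alone on bidirected networks. For the length variant, the additive term in Theorem 6.6 is large, and we do not know whether $\mathrm{OPT}-\mathrm{LP}$ is bounded by a function of $n$ alone. Finally, our rounding lets spare trains start and wait at every vertex, so depots and station capacities would require further ideas.
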